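# Regulating Price Dynamics among Any Number of Mobile Network Operators: Let the Largest Move Last

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile network operators (MNOs) compete through both investment and prices, and their prices need not settle. For two MNOs, Yu and Kim proposed limiting the number of price changes and computed the resulting equilibrium. We solve their model for any number $n$ of MNOs, adding the rule that the largest MNO makes the last change. We consider pure strategies, revenues determined by final prices, linear congestion, uniformly distributed quality requirements, and any smooth demand curve with strictly increasing elasticity. For all capacities, a price equilibrium exists. Every such equilibrium is Pareto-optimal for MNOs and users together, and no other prices raise the revenues of all MNOs. For two MNOs it is also Pareto-optimal between the MNOs alone. We show that this last property can fail under the original regulation, and that no order of moves guarantees it for four MNOs. With linear investment costs, the two-stage game has an equilibrium. If the costs are equal and low enough for investment, its outcome is unique up to relabeling, and its welfare falls short of the best plan with $n$ networks by $\Theta(n^{-2})$.

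**Keywords:** Network economics, game theory, oligopoly, price dynamics, regulation, mobile communications.

## I. Introduction

### A. Mobile Network Operators, Users, and the Regulator

A mobile communication market has three kinds of participants. *Mobile network operators (MNOs)* build capacity and set prices. *Users* look for the cheapest network that meets their quality of service (QoS) requirement. *The regulator* wants a stable and efficient market, but seldom knows enough about demand to set prices itself. It is therefore useful to know what can be achieved by regulating only the timing of price changes.

### B. Price Competition and Its Regulation

Yu and Kim [1] studied this question for two MNOs and uniformly distributed user types. They showed that unregulated prices cycle, and proposed a limit on the number of price changes. Their Proposition 2 states that the resulting prices are Pareto-optimal. Their Proposition 3 gives an equilibrium of the game in which capacities are chosen before prices.

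Their analysis lists the best responses to a single rival, so it does not cover the three-operator Korean market that motivates it. With more MNOs, an early mover must anticipate a chain of rivals, each of which may undercut it, fill a gap in the market, or price above everyone. The order of moves also needs care. We show that Proposition 2 of [1] fails for some capacities when the smaller MNO moves last.

### C. Related Work

The user model comes from Walrand [2], and the two-stage structure from Kreps and Scheinkman [3]. The closest result to ours is [1]. We know of no earlier solution of its regulated game for more than two MNOs. Capacity and price competition among many firms is studied in [4] with hard capacity limits, and in [5], [6] with additive congestion costs. Those papers use simultaneous pricing and different user models.

The idea that a small firm can price just low enough to avoid being undercut is due to Gelman and Salop [7]. Myatt and Ronayne [8] develop undercut-proof prices for many firms in markets with captive customers. Lemma 4 below applies this idea to congested networks. With hard capacity limits, Deneckere and Kovenock [9] and Tasnádi [10] find that the largest of two or three firms moves *first* when the firms choose the timing themselves. Finally, our change of variables turns the market into a queue, and the equalization of normalized revenues resembles that of trip costs in Vickrey's bottleneck model [11].

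### D. Main Contribution of This Paper

Our results concern pure-strategy equilibria of the model in Sections II and III.

- *Regulation for any number of MNOs.* If the largest MNO moves last, an equilibrium exists and every equilibrium is Pareto-optimal for MNOs and users together. If the largest MNO is unique, revenues are unique and explicit (Proposition 2).
- *Limits of the regulation.* Pareto-optimality among the MNOs alone holds under our rule for two MNOs. It can fail under the rule of [1], and for four MNOs it can fail under every order of moves (Proposition 3).
- *Non-uniform user types.* For equal capacities, existence and optimality extend to log-concave type densities. These include the three densities treated by simulation in [1] (Proposition 4).
- *The two-stage game.* An equilibrium exists for any number of MNOs and any positive unit costs. For equal costs its outcome is unique up to relabeling, and the equilibrium of [1] is a special case (Proposition 5). For a fixed common cost at which MNOs invest, the welfare loss is $\Theta(n^{-2})$ (Proposition 6).

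Sections II and III set up the game. Sections IV and V solve the price and capacity stages, and Section VI concludes.

## II. System Model

There are $n\ge2$ MNOs and a unit mass of users. MNO $i$ has capacity $k_i$, price $p_i\in[0,1]$, a mass $d_i$ of subscribers, and QoS
$$q_i=1-d_i/k_i .$$
An MNO with zero capacity is absent from the market.

The user type $\alpha$ is uniform on $[0,1]$. A user of type $\alpha$ accepts MNO $i$ if $\alpha\le q_i$ and $p_i\le w(\alpha)$. The user joins the cheapest acceptable MNO and obtains utility $w(\alpha)-p_i$, or zero if no MNO is acceptable.

The willingness-to-pay $w$ is an increasing bijection of $[0,1]$, continuously differentiable on $(0,1)$. We assume that
$$\frac{(1-\alpha)w'(\alpha)}{w(\alpha)}\quad\text{is strictly decreasing.}\tag{1}$$
This says that the price elasticity of demand is strictly increasing. The model of [1] is the case $w(\alpha)=\alpha$.

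In [1], an MNO can price a negligible amount below or above a rival. We represent this by letting it choose its rank among equal prices. A *profile* thus consists of prices and a ranking in which lower prices come first, and users break ties by rank. We write $j\prec i$ if $j$ is ranked ahead of $i$.

We describe a type by its *position* $t=-\ln(1-\alpha)\in[0,\infty]$, and define
$$P(t)=w(1-e^{-t}),\quad Q(t)=e^{-t},\quad G(t)=P(t)Q(t),\quad \ell_i=\ln(1+k_i).$$
Choosing $p_i$ is the same as choosing the position $t_i$ with $P(t_i)=p_i$.

## III. Mobile Network Operators' Optimization Problem

In the Cournot stage, the MNOs choose capacities simultaneously. MNO $i$ maximizes $r_i-\gamma_ik_i$, where $r_i=p_id_i$ is its revenue and $\gamma_i>0$ is its unit cost.

In the Bertrand stage, the regulator limits price changes by a *schedule*. This is a finite sequence of turns in which every MNO in the market appears at least once. At its turn, an MNO observes all earlier moves and may reset its price. At its final turn, it also chooses its rank among the MNOs already committed to the same price. As in [1, Lemma 4], revenues are determined by the final prices.

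A schedule is *largest-last* if its last turn belongs to an MNO of maximal capacity. By an *equilibrium* we mean a subgame perfect equilibrium in pure strategies.

For given capacities, we call a profile

- *Pareto-optimal* if no other profile benefits an MNO or a positive mass of users without harming an MNO or a positive mass of users;
- *weakly MNO-optimal* if no other profile raises the revenue of every MNO;
- *MNO-optimal* if no other profile raises one MNO's revenue without lowering another's.

The last notion is the one used in [1].

## IV. Bertrand Stage: Price Competition

Throughout this section the capacities are fixed and positive.

### A. Price War among Many MNOs

In the position variable, each MNO serves an interval whose length depends only on its own capacity.

**Lemma 1:** *In any profile, define recursively*
$$s_i=\max\Big\{t_i,\ \max_{j\prec i}(s_j+\ell_j)\Big\},\qquad u_i=P(t_i)Q(s_i).\tag{2}$$
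*Up to endpoints, MNO $i$ serves the positions $[s_i,s_i+\ell_i]$, and all of $[t_i,s_i+\ell_i]$ is served by $i$ and the MNOs ahead of it. Its revenue is $r_i=\frac{k_i}{1+k_i}u_i$.*

**Proof:** We use induction on the rank. If $j$ immediately precedes $i$, the MNOs ahead of $i$ serve all of $[t_j,s_j+\ell_j]$ and nothing above it. Since $t_i\ge t_j$, the remaining users willing to pay $p_i$ are those above $s_i$. This is also true if $i$ is ranked first.

Write $q_i=1-e^{-z}$. Then
$$k_ie^{-z}=d_i=(e^{-s_i}-e^{-z})^+,$$
whose only solution is $z=s_i+\ell_i$. Hence $d_i=\frac{k_i}{1+k_i}e^{-s_i}$. ∎

We call $u_i$ the *normalized revenue*. Since $t_i\le s_i$, it satisfies $u_i\le G(s_i)$.

**Lemma 2:** *The function $G$ is strictly increasing up to a point $t^*\in(0,\infty)$ and strictly decreasing afterwards. For each $S\ge0$ there is a unique level $\Phi(S)>0$ such that*
$$\{t:G(t)\ge\Phi(S)\}=[L(S),R(S)],\qquad R(S)-L(S)=S.$$
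*The function $\Phi$ is continuous and decreases strictly to zero. The function $\eta=-\Phi'/\Phi$, with $\eta(0)=0$, is continuous and strictly increasing.*

**Proof:** The derivative $(\ln G)'$ equals the expression in (1) minus one, so it is continuous and strictly decreasing. Also $G(0)=G(\infty)=0$. This gives the shape of $G$.

As $v$ falls from $G(t^*)$ to $0$, the length of $\{G\ge v\}$ grows continuously and strictly from $0$ to $\infty$. Its inverse function is $\Phi$. Differentiating the length with respect to $\ln v$ gives, for $S>0$,
$$\frac1{\eta(S)}=\frac1{(\ln G)'(L(S))}+\frac1{|(\ln G)'(R(S))|}.$$
Both denominators on the right increase continuously and strictly from zero with $S$. ∎

For $w(\alpha)=\alpha$ we have $G=\alpha(1-\alpha)$. With $K=e^S$, this gives
$$\Phi(S)=\frac K{(1+K)^2},\qquad \eta(S)=\frac{K-1}{K+1},\qquad P(L(S))=\frac1{1+K}.\tag{3}$$

Now let $h$ be a profile of some of the MNOs, with the $s_j$ computed from $h$ alone. Suppose a newcomer chooses position $t$ and ranks itself ahead of any ties. Whatever its capacity, its normalized revenue is
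$$U_h(t)=P(t)Q(\sigma_h(t)),\qquad \sigma_h(t)=\max\Big\{t,\max_{j\in h:\,t_j<t}(s_j+\ell_j)\Big\}.$$

**Lemma 3:**

*(a) $U_h\le G$. The function $U_h$ is left-continuous, and its only discontinuities are finitely many downward jumps.*

*(b) In any profile obtained by adding MNOs to $h$, every MNO $i$ has $u_i\le U_h(t_i)$.*

*(c) If $\sum_{j\in h}\ell_j\le S$, then $U_h(t)\ge\Phi(S)$ for some $t$.*

**Proof:** Part (a) holds because $\sigma_h(t)\ge t$, and $\sigma_h$ is nondecreasing and left-continuous with finitely many jumps.

By (2), adding MNOs never lowers any $s_j$. Thus $s_i\ge\sigma_h(t_i)$ in the larger profile, which gives (b).

For (c), consider the open set
$$B=\{t:\sigma_h(t)>t\}=\bigcup_{j\in h}(t_j,s_j+\ell_j).$$
By Lemma 1, its measure is at most $\sum_{j\in h}\ell_j\le S$. An open set containing the compact interval $[L(S),R(S)]$ has measure greater than $S$. So some $t$ in this interval lies outside $B$, and there $U_h(t)=G(t)\ge\Phi(S)$. ∎

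The instability found in [1] persists for any number of MNOs.

**Proposition 1:** *There is no pure Nash equilibrium in prices: in every profile, some MNO gains by changing its own price or rank.*

**Proof:** Suppose that no MNO gains. By Lemma 3(c), every $u_i$ is positive, so $0<t_i<\infty$.

We show that $t_i=s_i$ for all $i$, starting from the last rank. If the MNOs behind $i$ have $t_j=s_j$, their positions exceed $s_i$. If $t_i<s_i$, MNO $i$ could then raise $t_i$ to $s_i$ without losing any user. Hence $t_i=s_i$, and all prices are distinct.

The first-ranked MNO earns $G(t)$ at every $t$ near its position, so that position is $t^*$. The second-ranked MNO therefore earns less than $G(t^*)$. It could earn $G(t^*)$ by taking the first rank at $t^*$, a contradiction. ∎

### B. Regulation for Convergence

Fix a schedule, and number the MNOs in the order of their final turns. We first show that the normalized revenue which the last mover can always secure is also available to every earlier mover.

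**Lemma 4:** *Let $v=\Phi(\ell_1+\dots+\ell_{n-1})$. Under any schedule, every equilibrium satisfies $v\le u_i\le u_n$ for all $i$.*

**Proof:** We prove by downward induction on $i$ that equilibrium play gives $u_i\ge v$ from *every* history at which $i$ takes its final turn. Let $h$ be the committed profile of MNOs $1,\dots,i-1$. Fix $v'\in(0,v)$ and put
$$\tau=\inf\{t:U_h(t)\ge v'\}.$$
The set is nonempty by Lemma 3(c), and $\tau>0$ because $U_h\le G$. Left-continuity gives $U_h(\tau)\le v'$, and the absence of upward jumps gives $U_h(\tau)\ge v'$. Thus $U_h(\tau)=v'$, and $U_h\le v'$ on $[0,\tau]$.

Suppose that $i$ chooses $\tau$, ahead of any ties, and that equilibrium play follows. If a later MNO $j$ ended up ahead of $i$, then $t_j\le\tau$. Lemma 3(b) would give
$$u_j\le U_h(t_j)\le v'<v,$$
contrary to the induction hypothesis. So no later MNO is ahead of $i$ (for $i=n$ there is none), and $i$ obtains exactly $v'$. Since $v'<v$ was arbitrary, its equilibrium choice gives $u_i\ge v$.

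For the upper bound, let $h$ be the equilibrium profile of MNOs $1,\dots,n-1$. MNO $n$ could choose position $t_i$, so $u_n\ge U_h(t_i)\ge u_i$ by Lemma 3(b). ∎

When the last mover is the largest, the market has just enough room for these guarantees. From now on, let
$$S=\sum_i\ell_i-\max_i\ell_i,\qquad v=\Phi(S),\qquad L=L(S),\qquad R=R(S).\tag{4}$$

**Lemma 5:** *Suppose a profile has $u_i\ge v$ for all $i$. Then the service intervals fill $[L,L+\sum_i\ell_i]$ without gaps. The last-ranked MNO has maximal capacity, and the first- and last-ranked MNOs both have normalized revenue $v$.*

**Proof:** Since $G(s_i)\ge u_i\ge v$, every $s_i$ lies in $[L,R]$. Let $a$ and $b$ be the first- and last-ranked MNOs. By (2),
$$S=R-L\ \ge\ s_b-s_a\ \ge\ \sum_{i\ne b}\ell_i\ \ge\ S.$$
All three inequalities are therefore equalities. So $s_a=L$ and $s_b=R$, there are no gaps, and $\ell_b$ is maximal. Finally, $v\le u_a\le G(L)=v$, and likewise for $b$. ∎

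Existence follows from the backward induction argument of Harris [12], which we give in the form needed here.

**Lemma 6:** *Every schedule has an equilibrium. If each MNO has one turn, the set of equilibrium outcomes has a closed graph in $\ell=(\ell_1,\dots,\ell_n)\in(0,\infty)^n$.*

**Proof:** It suffices to treat one turn per MNO. An equilibrium of that game extends to a longer schedule by ignoring all moves other than final turns.

Restrict $\ell$ to a compact box. Let $H_i$ consist of the pairs formed by $\ell$ and a profile of MNOs $1,\dots,i$. This is a compact metrizable space, with one disjoint piece for each ranking. By (2), payoffs are continuous on $H_n$.

Suppose $h_m\to h$ in $H_{i-1}$, and let $h'\in H_i$ extend $h$. Then some extensions of $h_m$ converge to $h'$: keep the rank of $i$, and move its price to the nearest point allowed by its neighbors' prices.

Let $E(h)\subset H_n$ be the set of equilibrium outcomes of the subgame at $h$. We show by downward induction that $E$ has nonempty values and a closed graph. This is clear on $H_n$. If it holds on $H_i$, then $\min_{z\in E(h')}u_i(z)$ is lower semicontinuous in $h'$. By the previous paragraph,
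$$\beta(h)=\sup_{h'\text{ extending }h}\ \min_{z\in E(h')}u_i(z)$$
is lower semicontinuous on $H_{i-1}$.

An outcome $z$ lies in $E(h)$ exactly when $z\in E(h')$ for some extension $h'$ and $u_i(z)\ge\beta(h)$. Necessity is clear. For sufficiency, follow each deviation by the continuation equilibrium that is worst for $i$. These two conditions define a closed set of pairs $(h,z)$. They are met by a maximizer of $u_i$ on the compact set $\bigcup_{h'}E(h')$. ∎

**Proposition 2:** *For any $n\ge2$, any positive capacities, and any largest-last schedule, the following hold in the notation (4).*

*(i) There is an equilibrium with $u_i=v$ for all $i$.*

*(ii) Every equilibrium has $u_i\ge v$ for all $i$, and has the structure given in Lemma 5.*

*(iii) Every equilibrium is Pareto-optimal and weakly MNO-optimal. For $n=2$ it is MNO-optimal.*

*(iv) If the largest MNO is unique, then in every equilibrium it charges the highest price, and*
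$$r_i=\frac{k_i}{1+k_i}\,\Phi(S),\qquad p_i=P(L)\prod_{j\prec i}(1+k_j)\qquad\text{for all }i.\tag{5}$$

**Proof:** Since $\ell_n$ is maximal, the value $v$ in Lemma 4 agrees with (4). This gives (ii).

For (iv), Lemma 5 shows that MNO $n$ is ranked last and has $u_n=v$. Lemma 4 then gives $u_i=v$ for all $i$. Hence $p_i=ve^{s_i}$, where $s_i=L+\sum_{j\prec i}\ell_j$ and $ve^L=P(L)$. This is (5).

For (i), increase $\ell_n$ by $\delta>0$. This leaves $S$ unchanged and makes MNO $n$ the unique largest. By Lemma 6 and (iv), the game with one turn per MNO has an equilibrium with all $u_i=v$. Let $\delta\to0$ along a sequence for which the outcomes converge. The limit is an equilibrium outcome by Lemma 6, and it extends to the given schedule.

For (iii), take any profile that leaves no MNO worse off than in the equilibrium. It has $u_i\ge v$ for all $i$, so Lemma 5 applies to it. Two MNOs then receive exactly $v$ and do not gain. This proves weak MNO-optimality, and MNO-optimality for $n=2$.

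By Lemma 5, the two profiles also serve the same set of users. The sum of all revenues and user utilities is the integral of $w$ over this set, so it is unchanged. Any gain to an MNO or a positive mass of users must therefore harm a positive mass of users. ∎

The regulator needs to know only which MNO is largest. The next result shows that the order matters, and that the last claim of (iii) cannot be extended to all $n$ by any choice of schedule.

**Proposition 3:** *Let $w(\alpha)=\alpha$.*

*(a) Let $n=2$ and $k_2<k_1<2k_2$, with MNO 2 moving last. The equilibrium of [1, Lemma 4] is not even weakly MNO-optimal.*

*(b) Let $n=4$ and $k_i=1/2$ for all $i$. No schedule has an MNO-optimal equilibrium.*

**Proof:** (a) For $k_1<2k_2$, that equilibrium has prices $\big(\frac1{k_1+2},\frac{k_1+1}{k_1+2}\big)$. Both normalized revenues equal $\Phi(\ell_1)$. Proposition 2(i) supplies a profile in which both equal $\Phi(\ell_2)>\Phi(\ell_1)$.

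(b) Every schedule is largest-last. By Proposition 2(ii) and (3), the equilibrium service intervals begin at the types
$$8/35,\quad17/35,\quad23/35,\quad27/35.$$
Raising each price to the lowest type served leaves the allocation unchanged. An MNO-optimal equilibrium must therefore have exactly these prices, with $u_i=p_i(1-p_i)$.

By Lemma 4, the last mover has the largest $u_i$, so it charges $17/35$. If it charged $1/2$ instead, only the MNO serving the types $[8/35,17/35]$ would be ahead of it. It would obtain $1/4>\frac{17}{35}\cdot\frac{18}{35}$, a contradiction. ∎

For an instance of (a), take $(k_1,k_2)=(3/2,1)$. The prices $(2/7,5/7)$ of [1] yield revenues $(6/49,5/49)$, while the prices $(2/3,1/3)$ yield the larger revenues $(2/15,1/9)$. Thus Proposition 2 of [1] needs a condition on the order of moves. The two-stage equilibrium of [1] is unaffected, because its last mover is the larger MNO.

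### C. Non-uniform User Type Case

The simulations in [1] also consider a type $\alpha$ with a non-uniform density $f$ and $w(\alpha)=\alpha$. This variant differs from Section II because the QoS requirement is no longer uniform. The three densities used there are log-concave.

**Proposition 4:** *In this variant, suppose that $f$ is log-concave and positive on $(0,1)$, and that all $n$ MNOs have the same capacity $k>0$. Then Proposition 1 holds, every schedule has an equilibrium, and every equilibrium has the properties in Proposition 2(iii).*

**Proof:** Let $F$ be the distribution function. As in Lemma 1, an MNO whose available users begin at type $a$ serves $[a,T(a)]$, where
$$F(T(a))-F(a)=k(1-T(a))=:D(a).$$
The map $T$ is continuous and strictly increasing, with $a<T(a)<1$ for $a<1$. Its iterates starting from $0$ therefore tend to $1$.

Define $\theta(a)=a/T(0)$ on $[0,T(0)]$, and extend it by $\theta(T(a))=\theta(a)+1$. This gives an increasing homeomorphism from $[0,1]$ to $[0,\infty]$. Using $\theta$ as the position, the recursion (2) holds with
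$$\ell_i=1,\qquad P=\theta^{-1},\qquad Q=D\circ\theta^{-1},\qquad r_i=u_i.$$

The proofs of Lemmas 3–6, Proposition 1, and Proposition 2(i)–(iii) use only three properties of these functions. First, $P$ is continuous and strictly increasing with $P(0)=0$. Second, $Q$ is continuous and strictly decreasing with $Q(\infty)=0$. Third, $PQ$ is strictly increasing and then strictly decreasing. It remains to verify the third property for $aD(a)$.

Fix $\rho>0$. The inequality $aD(a)\ge k\rho$ means $T(a)\le1-\rho/a$. This holds exactly when $a(1-a)>\rho$ and
$$\ln a+\ln\big(F(1-\rho/a)-F(a)\big)\ge\ln(k\rho),\tag{6}$$
and the cases of equality correspond.

Marginals of log-concave functions are log-concave [13]. Applied to $f(x)\mathbf 1\{a\le x\le q\}$, this shows that $\ln(F(q)-F(a))$ is jointly concave for $0\le a<q\le1$. It is increasing in $q$, and $1-\rho/a$ is concave. So the left side of (6) is strictly concave on the interval where $a(1-a)>\rho$.

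Every positive superlevel set of $aD(a)$ is thus an interval, and each positive value is taken at most twice. Since $aD(a)$ is continuous, positive on $(0,1)$, and zero at both ends, the third property follows. ∎

## V. Cournot Stage: Capacity Competition

We return to the model of Section II. For every capacity vector, the regulator now uses some largest-last schedule. An MNO can therefore acquire or give up the last move through its investment, and we must check these deviations too.

### A. Characteristics of the Oligopoly Market

A positive capacity earns $r_i<\Phi(0)k_i$. Hence nobody invests if $\min_i\gamma_i\ge\Phi(0)$, and we assume from now on that $\min_i\gamma_i<\Phi(0)$.

For a capacity vector $\mathbf k$, let $S(\mathbf k)$ be given by (4), and define the continuous function
$$\pi_i(\mathbf k)=\frac{k_i}{1+k_i}\Phi(S(\mathbf k))-\gamma_ik_i .$$
By Proposition 2, every price equilibrium gives MNO $i$ a profit of at least $\pi_i(\mathbf k)$. Some price equilibrium gives equality for all MNOs, and all do when the largest MNO is unique. These statements also hold if at most one MNO invests, since a monopolist obtains $u_i=\Phi(0)$.

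Put
$$\Delta(S,x)=\frac{\Phi(S)\,(1-x\,\eta(S))}{(1+x)^2}.$$
Differentiation gives
$$\frac{\partial\pi_i}{\partial k_i}=\begin{cases}\Delta(S(\mathbf k),k_i)-\gamma_i,&k_i<\max_{j\ne i}k_j,\\[2pt] \Phi(S(\mathbf k))/(1+k_i)^2-\gamma_i,&k_i>\max_{j\ne i}k_j.\end{cases}\tag{7}$$

As in the classical treatment of Cournot oligopoly [14], we express each capacity as a function of an aggregate. Let $\kappa(S,\gamma)=0$ if $\Phi(S)\le\gamma$. Otherwise, let it be the positive solution $x$ of $\Delta(S,x)=\gamma$.

**Lemma 7:** *The positive part $\Delta^+$ is nonincreasing in both arguments, and $\kappa$ is well defined. For each $j$, the equation*
$$S=\sum_{i\ne j}\ln\big(1+\kappa(S,\gamma_i)\big)\tag{8}$$
*has a unique solution $S_j\ge0$.*

**Proof:** By Lemma 2, $\Delta^+$ is a product of nonnegative nonincreasing factors. As a function of $x$, it starts at $\Phi(S)$, decreases strictly while positive, and tends to zero. Thus $\kappa$ is well defined and nonincreasing in $S$.

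It is also continuous, being the positive part of the larger root of the quadratic $\gamma(1+x)^2=\Phi(S)(1-x\eta(S))$. The right side of (8) is therefore continuous, nonnegative and nonincreasing. ∎

Define the vector $\mathbf k^{(j)}$ by
$$k_i=\kappa(S_j,\gamma_i)\quad(i\ne j),\qquad k_j=\sqrt{\Phi(S_j)/\gamma_j}-1.\tag{9}$$

**Proposition 5:** *Let $n\ge2$ and $\min_i\gamma_i<\Phi(0)$, and let the regulator use largest-last schedules.*

*(i) The two-stage game has an equilibrium. Specifically, $\mathbf k^{(j)}$ is an equilibrium capacity vector whenever $j$ has the lowest unit cost.*

*(ii) Every equilibrium has a unique largest MNO $j$ and has capacities $\mathbf k^{(j)}$. Its prices satisfy (5) and are Pareto-optimal for these capacities.*

*(iii) If all unit costs equal $\gamma$, the equilibrium outcome is unique up to relabeling. Exactly $n-1$ MNOs choose the unique positive solution $k$ of*
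$$\gamma(1+k)^2=\Phi(S)\big(1-k\eta(S)\big),\qquad S=(n-1)\ln(1+k).\tag{10}$$
*The remaining MNO chooses $\bar k=\sqrt{\Phi(S)/\gamma}-1>k$ and is the most expensive. The $m$-th lowest price is $P(L(S))(1+k)^{m-1}$.*

**Proof:** (i) After every capacity vector, select a price equilibrium with profits $\pi_i$. It suffices to show that $\mathbf k^{(j)}$ is a Nash equilibrium for these payoffs. Write $S=S_j$.

First, $j$ is strictly the largest. If $k_i>0$ for some $i\ne j$, then $S>0$ and $\eta(S)>0$, so
$$(1+k_i)^2<\Phi(S)/\gamma_i\le\Phi(S)/\gamma_j=(1+k_j)^2.$$
If all the other capacities are zero, then $S=0$, and $k_j>0$ because $\gamma_j<\Phi(0)$.

Suppose an MNO $i\ne j$ changes its capacity to $x$. For $x<k_j$, its marginal profit is
$$\Delta\big(S-\ell_i+\ln(1+x),\,x\big)-\gamma_i.$$
By Lemma 7, this is nonnegative for $x<k_i$ and nonpositive for $x>k_i$. For $x>k_j$, its marginal profit is
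$$\frac{\Phi(S-\ell_i+\ell_j)}{(1+x)^2}-\gamma_i<\frac{\Phi(S)}{(1+k_j)^2}-\gamma_j=0.$$
Thus $k_i$ is a global best response.

Suppose instead that $j$ changes its capacity to $x$, and let $m$ be its largest rival. For $x<k_m$, Lemma 7 bounds its marginal profit by
$$\Delta\big(S-\ell_m+\ln(1+x),\,x\big)-\gamma_j\ \ge\ \Delta(S,k_m)-\gamma_j=\gamma_m-\gamma_j\ge0.$$
For $x>k_m$, its marginal profit is $\Phi(S)/(1+x)^2-\gamma_j$, which changes sign from positive to negative at $k_j$. Thus $k_j$ is a global best response too.

(ii) Take any equilibrium, with capacities $\mathbf k$ and $S=S(\mathbf k)$. Some capacity is positive, since otherwise an MNO of lowest cost would enter. Every deviation of MNO $i$ earns at least the corresponding value of $\pi_i$. So an MNO whose equilibrium profit equals $\pi_i(\mathbf k)$ must be maximizing $\pi_i$ over its own capacity.

Suppose the maximal capacity is shared, so that $S>0$. By Proposition 2(ii), the last-ranked MNO $b$ has this capacity and earns exactly $\pi_b(\mathbf k)$. By (7), the right derivative of $\pi_b$ at $k_b$ exceeds the left derivative by
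$$\frac{k_b\,\Phi(S)\,\eta(S)}{(1+k_b)^2}>0.$$
This is impossible at a maximum.

The largest MNO $j$ is therefore unique, and every MNO earns exactly $\pi_i(\mathbf k)$. The first-order conditions from (7), including those at zero capacity, give $k_i=\kappa(S,\gamma_i)$ for $i\ne j$ and $\Phi(S)=\gamma_j(1+k_j)^2$. By Lemma 7, $\mathbf k=\mathbf k^{(j)}$. The claims about prices follow from Proposition 2.

(iii) With equal costs, the vectors $\mathbf k^{(j)}$ are permutations of one another. Since $\kappa(0,\gamma)>0$, the solution of (8) is positive, and (8) is equivalent to (10). The prices follow from (5). ∎

For $w(\alpha)=\alpha$ and $K=(1+k)^{n-1}$, equation (10) and the $m$-th lowest price become
$$\gamma=\frac{K\,[K+1-k(K-1)]}{(1+k)^2(1+K)^3},\qquad p_{(m)}=\frac{(1+k)^{m-1}}{1+K}.$$
For $n=2$, the first equation reads $\gamma=(2-k)/(2+k)^3$, and we recover the equilibrium of [1, Proposition 3].

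For $n=3$ and $\gamma=168/2197$, the capacities are $1/2$, $1/2$ and $\sqrt{39/14}-1$, and the prices are $4/13$, $6/13$ and $9/13$. Every subscriber of the middle MNO would pay at least $7/13$. That MNO holds its price at $6/13$ so that the largest MNO cannot gain by undercutting it.

### B. Role of the Regulator

We now measure what the regulator loses by controlling only the timing. Fix a common unit cost $\gamma<\Phi(0)$. *Social welfare* is the integral of $w$ over the served users, minus $\gamma\sum_ik_i$.

Let $W_n^E$ be the equilibrium welfare. Let $W_n^*$ be the supremum of welfare for a planner who chooses $n$ capacities and assigns users to networks, subject only to their QoS requirements. Let $W^*=\sup_nW_n^*$.

**Proposition 6:** *For fixed $w$ and a fixed common cost $\gamma\in(0,\Phi(0))$, as $n\to\infty$,*
$$W_n^*-W_n^E=\Theta(n^{-2}),\qquad W_n^E\to W^*=\int_0^\infty(G(t)-\gamma)^+\,dt.$$

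**Proof:** *A bound for the planner.* A network with capacity $k_i$ and load $d>0$ serves types of total mass $d$ below $q=1-d/k_i$. Since $dt=d\alpha/(1-\alpha)$, their positions have measure at most
$$\int_{q-d}^q\frac{d\alpha}{1-\alpha}=\ell_i.$$
Also $w(\alpha)\,d\alpha=G(t)\,dt$, and the superlevel sets of $G$ and $\Phi$ have equal measure. For any $\mu>0$, the welfare of any plan is therefore at most
$$\int_0^\infty(\Phi-\mu)^++\sum_i\big(\mu\ln(1+k_i)-\gamma k_i\big).\tag{11}$$
Taking $\mu=\gamma$ gives $W^*\le\int_0^\infty(\Phi-\gamma)^+=\int_0^\infty(G-\gamma)^+$.

*Upper bound on the loss.* Take $k$, $\bar k$ and $S$ from Proposition 5(iii). Write $v=\Phi(S)$, $\eta=\eta(S)$ and $\mu=\gamma(1+k)$. Each summand in (11) is maximized at $k_i=k$, with value
$$b=\gamma\big((1+k)\ln(1+k)-k\big)\in[0,\gamma k^2/2].$$

In equilibrium, the $n-1$ smaller MNOs serve $[L(S),R(S)]$. The largest MNO contributes at least its profit, which is nonnegative. Hence
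$$W_n^E\ge\int_0^S\Phi-(n-1)\gamma k=\int_0^S(\Phi-\mu)+(n-1)b.\tag{12}$$
By (10), $k\eta<1$ and
$$v-\mu=\frac{\mu k(1+\eta)}{1-k\eta}>0.\tag{13}$$
Beyond $S$, Lemma 2 gives $\Phi'\le-\mu\eta$ as long as $\Phi\ge\mu$. Subtracting (12) from (11) therefore yields
$$W_n^*-W_n^E\le b+\int_S^\infty(\Phi-\mu)^+\le\frac{\gamma k^2}2+\frac{(v-\mu)^2}{2\mu\eta}.\tag{14}$$

*Lower bound on the loss.* The planner can replace the largest network and one smaller network by two networks of capacity $\sqrt{(1+k)(1+\bar k)}-1$. This preserves $\sum_i\ell_i$, so by Lemma 1 the same users can be served. Since $1+\bar k=(1+k)(1-k\eta)^{-1/2}$, the cost saving gives
$$W_n^*-W_n^E\ge\gamma\big(\sqrt{1+\bar k}-\sqrt{1+k}\big)^2\ge\frac{\gamma k^2\eta^2}{16}.\tag{15}$$

*The limit.* Let $\Lambda=\Phi^{-1}(\gamma)>0$. Since $v>\gamma$, we have $S<\Lambda$. Thus $k=e^{S/(n-1)}-1=O(1/n)$ and $\eta\le\eta(\Lambda)$. By (13), $v-\mu=O(1/n)$, and so $v\to\gamma$.

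It follows that $S\to\Lambda$, $\eta\to\eta(\Lambda)>0$ and $nk\to\Lambda$. Bounds (14) and (15) now give the rate. Finally, (12) gives
$$\liminf_{n\to\infty} W_n^E\ge\int_0^\Lambda(\Phi-\gamma)=\int_0^\infty(G-\gamma)^+,$$
which matches the upper bound on $W^*$. ∎

## VI. Conclusions

We solved the regulated Cournot and Bertrand game of Yu and Kim for any number of MNOs, under the rule that the largest MNO changes its price last. Every MNO can secure the normalized revenue guaranteed to the last mover, and these guarantees exactly fill the market. This determines which users are served, makes the prices Pareto-optimal for MNOs and users together, and reduces the capacity stage to one scalar equation. With equal costs low enough for investment, the welfare loss is of order $n^{-2}$.

The analysis is restricted to pure strategies and to revenues earned at the final prices. For non-uniform QoS requirements it covers only the price stage with equal capacities, and the case of unequal capacities remains open.
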